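\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\cc}{\boldsymbol{c}}
\newcommand{\ee}{\boldsymbol{e}}
\newcommand{\pp}{\boldsymbol{p}}
\newcommand{\qq}{\boldsymbol{q}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\zz}{\boldsymbol{z}}
\newcommand{\ppi}{\boldsymbol{\pi}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\Adj}{\boldsymbol{A}}
\newcommand{\DD}{\boldsymbol{D}}
\newcommand{\II}{\boldsymbol{I}}
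\newcommand{\LL}{\boldsymbol{L}}
\newcommand{\MM}{\boldsymbol{M}}
\newcommand{\NN}{\boldsymbol{N}}
\newcommand{\UU}{\boldsymbol{U}}
\newcommand{\PPi}{\boldsymbol{\Pi}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}

\title{Solving Directed Laplacians Deterministically\\ in Almost-Linear Time by Rerouting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kyng, Meierhans and Probst Gutenberg proved that directed Laplacian systems can be solved deterministically in almost-linear time. We give a short, self-contained proof of their theorem. It uses no expander decompositions, explicit expanders, spectral sparsification routines or repeated squaring. Its graph algorithms are built from ball growing and depth-first search.

We reroute the edges of an Eulerian graph with $m$ edges through a spanning tree and $m/k$ further edges. After adding a multiple of the undirected Laplacian of this subgraph, we obtain a preconditioner that needs $k\,m^{o(1)}$ iterations. Gaussian elimination shrinks it to $O(m/k)$ edges, and we recurse.

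In exact arithmetic, the algorithm solves the Laplacian system of a strongly connected Eulerian graph with arbitrary positive weights, to relative error $\epsilon$ in the energy norm, using $m^{1+o(1)}\log(2/\epsilon)$ operations. For a general directed Laplacian with condition number at most a given $\kappa$, Euclidean relative error $\epsilon$ costs $m^{1+o(1)}\log^2(2\kappa/\epsilon)$ operations.
\end{abstract}

\section{Introduction}

Spielman and Teng \cite{ST04} showed that linear equations in undirected graph Laplacians can be solved in nearly-linear time. The corresponding theory for directed graphs began with Cohen-Kelner-Peebles-Peng-Sidford-Vladu \cite{CKP16}. They reduced general directed Laplacian systems, and many questions about random walks, to the Eulerian case, in which each vertex has equal weighted in- and out-degree. Solvers running in almost-linear time \cite{CKP17} and nearly-linear time \cite{CKK18,PS22} followed. These algorithms repeatedly make a graph denser, by squaring or by elimination, and then sparsify it by random sampling.

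Kyng, Meierhans and Probst Gutenberg \cite{KMP22} removed the randomness while keeping an almost-linear running time. Their solver retains the pattern of densifying and sparsifying. It therefore needs two deterministic sparsifiers: an accurate one for squares of graphs, built from explicit expanders, and a crude one for arbitrary Eulerian graphs, built from expander decompositions. We prove their theorem with an algorithm that never makes the graph denser. The only progress measure is the number of edges, and the only approximation step replaces an edge by a walk.

\subsection{Prior Work}

\paragraph{Deterministic Laplacian Solvers.}
Chuzhoy-Gao-Li-Nanongkai-Peng-Saranurak \cite{CGL20} obtained a deterministic almost-linear time solver for undirected Laplacians from their expander decomposition. For directed Laplacians, the only earlier proof we know is that of \cite{KMP22}, which builds on \cite{CGL20}. We keep its central idea, \emph{partial symmetrization}: adding a large multiple of the undirected Laplacian yields a preconditioner whose directed part tolerates large errors. We also keep its use of nested Richardson iterations. The facts we need about both are reproved in Lemma~\ref{lem:richardson}.

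\paragraph{Sparsification.}
Randomized Eulerian sparsification has since become simpler and sharper \cite{JSS25,PSZZ26}. Accurate deterministic sparsification in almost-linear time has been achieved for dense undirected graphs with polynomially bounded weights \cite{LV26}, again through expander decompositions. We do not use these results.

\paragraph{Subgraph Preconditioners.}
Vaidya \cite{Vai91} proposed to precondition an undirected Laplacian by a tree with a few extra edges, and to eliminate the vertices of low degree. Such preconditioners are analysed through the congestion and length of paths \cite{BH03}. Spielman and Teng \cite{ST03,ST04}, following Boman and Hendrickson, based recursive solvers of this type on the low-stretch trees of Alon-Karp-Peleg-West \cite{AKPW95}. Our solver has this architecture, and Lemma~\ref{lem:tree} is a version of the construction in \cite{AKPW95}. Splitting edges into light parallel copies is familiar from \cite{KS16}.

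\paragraph{Short Cycles and Low-Congestion Spanners.}
Bounding an Eulerian Laplacian one cycle at a time appears in \cite{CKP16}, and short cycles were used for Eulerian sparsification in \cite{CGP18}. Our routing procedure (Lemma~\ref{lem:chords}) borrows from two algorithms for finding short cycles. Parter and Yogev \cite{PY19} cut a traversal order of a tree into blocks. Liu, Sachdeva and Yu \cite{LSY19} alternate low-diameter decomposition with contraction, and recurse on a fraction of the edges. Spanners with low-congestion embeddings have been constructed from expanders \cite{CKL22} and from dynamic shortest paths \cite{CKL24,KMZ24}. The latter constructions also avoid the parts of the graph that are already overloaded, as we do.

\subsection{Our Contributions}

Running times count exact arithmetic operations and comparisons. As in \cite{KMP22}, rounding errors are not analysed. Input graphs have positive edge weights and no isolated vertices. We write $\UU_{\LL}=(\LL+\LL^T)/2$, and $\LL^+$ for the pseudoinverse of $\LL$.

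\begin{theorem}[Eulerian Solver]\label{thm:eulerian}
Let $\LL$ be the Laplacian of a strongly connected Eulerian graph with $m$ edges, let $\bb\in\im(\LL)$ and let $\epsilon\in(0,1)$. A deterministic algorithm computes $\xx$ with
\[
\norm{\xx-\LL^+\bb}_{\UU_{\LL}}\le\epsilon\norm{\LL^+\bb}_{\UU_{\LL}}
\]
in time $m\cdot 2^{O((\log m)^{3/4}(\log\log m)^{1/4})}\log(2/\epsilon)=m^{1+o(1)}\log(2/\epsilon)$.
\end{theorem}

This is Theorem~1.1 of \cite{KMP22}, without its assumptions that the weights and the condition number are polynomially bounded. The next statement contains their Theorem~1.2. It follows from Theorem~\ref{thm:eulerian} by known methods \cite{CKP16,AJSS19}, and Appendix~\ref{sec:reduction} gives the full argument.

\begin{theorem}[Directed Solver]\label{thm:directed}
Let $\LL$ be the Laplacian of a directed graph with $m$ edges, let $\bb\in\im(\LL)$ and let $\epsilon\in(0,1)$. Given $\kappa\ge\norm{\LL}_2\norm{\LL^+}_2$, a deterministic algorithm computes $\xx$ with
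\[
\norm{\xx-\LL^+\bb}_2\le\epsilon\norm{\LL^+\bb}_2
\]
in time $m^{1+o(1)}\log^2(2\kappa/\epsilon)$.
\end{theorem}

\paragraph{What Is Simpler.}
The proof in \cite{KMP22} imports the expander decomposition and the undirected sparsifier of \cite{CGL20}, a construction of weighted bipartite expanders, and the analysis of squaring chains from \cite{CKP17}. It then develops its two directed sparsifiers and tracks the spectral gap through both. None of these steps occurs here. We assume only textbook linear algebra, data structures and, in the appendix, the description of the stationary distributions of a finite Markov chain. In particular, the special case of undirected Laplacians also receives a proof without expanders.

\paragraph{Open Questions.}
Our algorithm has two recursions, one for routing and one for solving, and each loses a factor at every level. Can these losses be avoided, so as to give a deterministic nearly-linear time solver? We also leave the bit complexity of the algorithm open.

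\section{Overview}

\paragraph{A Linear Trade-Off Suffices.}
Suppose that a system with $m$ edges reduces to $k\Gamma$ systems with $m/k$ edges, where $\Gamma=m^{o(1)}$ does not depend on $k$. Then the total work grows by only a factor $\Gamma$ per level, and there are about $\log_k m$ levels. A value of $k$ that is $m^{o(1)}$ but exceeds every fixed power of $\Gamma$ gives almost-linear time.

\paragraph{Routing.}
In Section~\ref{sec:routing} we ignore directions. We find a graph $H$ consisting of a spanning tree and $m/k$ further edges, and we route every edge along a walk in $H$. The walks have stretch $\Gamma$, and each edge of $H$ is used about $k\Gamma$ times. A sparsifier would have to reweight $H$ so that it approximates the input from both sides. We do not need this, because a loss of $k$ is affordable.

\paragraph{Preconditioning.}
In Section~\ref{sec:shrink} we replace each directed edge by its walk. The resulting graph $\vec R$ is Eulerian and is supported on $H$. A telescoping sum shows that $\LL-\LL_{\vec R}$ has norm at most $\tau\le k\Gamma$ relative to the undirected Laplacian $\LL_H$. Consequently, in the sequence
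\[
\LL,\qquad \LL+2\tau\LL_H,\qquad \LL_{\vec R}+2\tau\LL_H,
\]
each matrix preconditions the previous one. Up to logarithmic factors, the first step takes $\tau$ iterations and the second takes a constant number. The last matrix is supported on $H$, so eliminating vertices with at most two neighbours leaves $O(m/k)$ edges.

\section{Preliminaries}

Logarithms have base $2$. Throughout, $m\ge16$ is a fixed upper bound on the number of edges of the input, and $n$ is the number of vertices of the graph under discussion. We put
\[
r=2^{\lceil\sqrt{\log m\log\log m}\,\rceil}.
\]
The symbol $\Gamma$ denotes a factor $2^{O(\sqrt{\log m\log\log m})}$, whose absolute constant may change between occurrences. Thus $r^{O(1)}\le\Gamma$ and $(\log m)^{O(\log_r m)}\le\Gamma$.

\subsection{Graphs}

Parallel edges are allowed. An edge $e$ of weight $w_e$ has \emph{length} $1/w_e$. Diameters refer to these lengths, whereas the depth of a rooted tree counts edges. For a vector $\xx$ on the vertices and an edge $f$ with ends $u,v$, let $\nabla_f\xx=|x_u-x_v|$. The \emph{variation} of $\xx$ along a walk $P$ is
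\[
\var_P(\xx)=\sum_{f\in P}\nabla_f\xx,
\]
where edges are counted with multiplicity. We use the classical ball growing procedure \cite{Awe85}.

\begin{lemma}[Ball Growing]\label{lem:balls}
Consider an undirected graph, possibly with loops, whose edges have costs of at least $1$ and total cost $Z\ge1$. For $\theta\ge1$, we can find in linear time vertex-disjoint trees in it, of depth at most $1+\theta\log Z$, such that the edges not having both ends in one tree cost at most $Z/(1+\theta)$ in total.
\end{lemma}
\begin{proof}
Run breadth-first search from any vertex. Let $I_t$ be the cost of the edges inside the ball of radius $t$, and $B_t$ the cost of the edges leaving it. Stop at the first $t$ with $\theta B_t\le I_t$, output the search tree, delete the ball, and repeat. Summing the stopping conditions bounds the cost of the cut edges. If $t\ge1$, then $I_1\ge1$, and $I_{s+1}\ge I_s+B_s\ge(1+1/\theta)I_s\ge2^{1/\theta}I_s$ for $s<t$. Hence $2^{(t-1)/\theta}\le Z$.
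\end{proof}

\subsection{Graph Laplacians}

A directed graph with adjacency matrix $\Adj$ and out-degree matrix $\DD$ has Laplacian $\LL=\DD-\Adj^T$. Equivalently,
\begin{equation}\label{eq:bilinear}
\xx^T\LL\yy=\sum_{e=(u,v)}w_e(x_u-x_v)\,y_u .
\end{equation}
Loops contribute nothing, so we discard them. If the graph is Eulerian, then $\LL\one=\LL^T\one=\zero$ and
\[
\norm{\xx}_{\LL}^2:=\xx^T\LL\xx=\xx^T\UU_{\LL}\xx=\frac12\sum_e w_e(\nabla_e\xx)^2 .
\]
This is the energy seminorm of Theorem~\ref{thm:eulerian}. By an \emph{Eulerian Laplacian} we mean the Laplacian of a strongly connected Eulerian graph, possibly a single vertex. Its kernel consists of the constant vectors, and its image is $\one^\perp$.

A connected undirected graph $H$ gives a symmetric Eulerian Laplacian $\LL_H$, by replacing each edge with two opposite edges of the same weight. We abbreviate $\norm{\xx}_H^2=\xx^T\LL_H\xx=\sum_{f\in H}w_f(\nabla_f\xx)^2$.

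\subsection{Preconditioned Richardson}

\begin{definition}
A \emph{$\delta$-solver} for an Eulerian Laplacian $\MM$ is a procedure that, given $\bb=\MM\xx^*$, returns $\xx$ with $\norm{\xx-\xx^*}_{\MM}\le\delta\norm{\xx^*}_{\MM}$. A \emph{solver} is a $\frac12$-solver.
\end{definition}

Applying a solver to the residual $\bb-\MM\xx$ and adding the result to $\xx$ halves the error. So $\lceil\log(1/\delta)\rceil$ calls to a solver, and as many multiplications by $\MM$, give a $\delta$-solver. We call this \emph{refinement}.

\begin{lemma}\label{lem:richardson}
Let $\MM,\NN$ be Eulerian Laplacians and $H$ a connected undirected graph, all on the same vertices. Let $\alpha\in(0,1)$, $\beta>0$ and $q\ge2$. Suppose that for all $\xx,\yy$,
\[
\norm{\xx}_{\NN}^2\ge\beta\norm{\xx}_H^2,
\qquad
|\xx^T(\NN-\MM)\yy|\le(1-\alpha)\beta\norm{\xx}_H\norm{\yy}_H,
\]
and that $\norm{\xx}_{\MM}^2$ and $\norm{\xx}_{\NN}^2$ lie between $q^{-1}\norm{\xx}_H^2$ and $q\norm{\xx}_H^2$. Then a solver for $\MM$ can be implemented with $O(\alpha^{-1}\log^2(q/\alpha))$ calls to a solver for $\NN$, multiplications by $\MM$ or $\NN$, and vector additions.
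\end{lemma}
\begin{proof}
Refine the solver for $\NN$ to an $\frac{\alpha}{4q}$-solver. Its relative error in $\norm{\cdot}_H$ is at most $\alpha/4$. Starting from $\xx=\zero$, repeatedly apply it to $\bb-\MM\xx$ and add the result to $\xx$.

Let $\yy=\xx^*-\xx$ be the current error. The exact update is $\uu=\NN^+\MM\yy$, and it would leave the error $\zz=\yy-\uu$. Since $\NN\zz=(\NN-\MM)\yy$,
\[
\beta\norm{\zz}_H^2\le\zz^T\NN\zz=\zz^T(\NN-\MM)\yy\le(1-\alpha)\beta\norm{\zz}_H\norm{\yy}_H .
\]
Hence $\norm{\zz}_H\le(1-\alpha)\norm{\yy}_H$ and $\norm{\uu}_H\le2\norm{\yy}_H$. The actual update leaves an error of at most $\norm{\zz}_H+\frac\alpha4\norm{\uu}_H\le(1-\frac\alpha2)\norm{\yy}_H$. After $O(\alpha^{-1}\log q)$ steps, the relative error is at most $1/(2q)$ in $\norm{\cdot}_H$, and so at most $1/2$ in $\norm{\cdot}_{\MM}$.
\end{proof}

\section{Routing Through a Tree and Few Edges}\label{sec:routing}

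All graphs in this section are undirected. A \emph{chord} of a tree $T$ is an additional edge between two of its vertices. It is regarded as distinct from the edges of $T$, even when it is parallel to one.

\begin{definition}
Let $S$ be a set of chords of $T$. A \emph{route} in $T\cup S$ for a chord $e$ is a walk between the ends of $e$ that alternates between \emph{legs} and chords of $S$, beginning and ending with a leg. A leg is a simple path in $T$, possibly a single vertex. The \emph{congestion} of a family of routes is the largest total number of times that they traverse any one edge of $T\cup S$.
\end{definition}

We store a route as its sequence of oriented chords, which determines its legs. To \emph{split} an edge is to replace it by parallel copies with the same total weight. The main lemma of this section is the following.

\begin{lemma}[Routing]\label{lem:routing}
Let $G=(V,E,w)$ be connected with $1\le|E|\le m$, and let $k\ge1$. In time $\Gamma|E|$ we can compute a spanning tree $T$ of $G$, a splitting of $E$ into at most $\Gamma|E|$ copies, a set $S$ of at most $|E|/k$ copies, a number $1\le\tau\le k\Gamma$, and for each copy $e$ a route $P_e$ in $H=T\cup S$ with at most $\Gamma$ legs, such that
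\begin{equation}\label{eq:routing}
\sum_{\text{copies }e}w_e\var_{P_e}(\xx)^2\le\tau\norm{\xx}_H^2\qquad\text{for all }\xx.
\end{equation}
Here the edges of $T$ keep their original weights, and the copies are chords of $T$.
\end{lemma}

We first control congestion, ignoring lengths. We then control lengths, ignoring congestion.

\subsection{Routing Chords with Low Congestion}

\begin{lemma}\label{lem:chords}
Let $k\ge1$ and $d\ge0$ be integers. Let $T$ be a tree with a given depth-first preorder and with $M$ chords, where $1\le M\le kr^d$. Let $\gamma\ge20+2\log M$. In time $O((d+1)(r+\gamma^d)M)$ we can compute a subset $S$ of the chords, and a route in $T\cup S$ for every chord, such that
\begin{enumerate}
\item $|S|\le3drM/k$,
\item every route has at most $\gamma^d$ legs, and
\item the congestion is at most $8kr\gamma^d$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $d$. If $M\le k$, take $S=\emptyset$ and route every chord along its tree path. Otherwise $d\ge1$, and we put $\mu=kr^{d-1}$ and $K=kr\gamma^d$.

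\emph{Flattening the tree.} List the $2M$ chord ends by the preorder of their vertices, breaking ties arbitrarily. Let $Q$ be the path on these $2M$ points, and regard the chords as chords of $Q$. A route in $Q\cup S$ gives a route in $T\cup S$ with the same sequence of chords. The points lying below an edge $f$ of $T$ form an interval of $Q$. A leg in $T$ uses $f$ only if its counterpart in $Q$ uses one of the at most two edges of $Q$ leaving that interval. It therefore suffices to route in $Q\cup S$ with congestion $4K$.

\emph{Routing in rounds.} Cut $Q$ into $\lceil2M/k\rceil\le3M/k$ \emph{blocks} of at most $k$ consecutive points. As long as at least $3\mu$ chords are unrouted, we perform a round that routes $\mu$ of them. Each route built in a round will have at most $\gamma^d$ legs, and each of these legs will lie within one block.

At the start of a round, call a block \emph{full} if it contains at least $K$ legs of earlier routes. There are at most $M\gamma^d/K\le r^{d-1}$ full blocks, so at most $\mu$ chords have an end in a full block. Form the graph whose vertices are the other blocks and whose edges are the unrouted chords with both ends in them. It has at least $2\mu$ edges. Lemma~\ref{lem:balls}, with unit costs and $\theta=1$, gives disjoint trees of depth at most $1+\log M$ such that at least $\mu$ of these chords have both ends in one tree. Select exactly $\mu$ such chords.

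In each of these trees, expand every block back into a subpath of $Q$. The result is a tree $T'$ in the union of $Q$ and its chords. Apply the induction hypothesis for $d-1$ to $T'$ and the selected chords with ends in $T'$, if there are any. A selected chord that is itself an edge of $T'$ is passed as a parallel duplicate, and the two are identified afterwards. Add to $S$ the chords belonging to $T'$ and the set returned by the call.

A leg in $T'$ meets at most $2\log M+3\le\gamma$ blocks. So it consists of at most $\gamma$ legs in $Q$, each within a block, joined by chords of $S$. The new routes thus have the promised form.

After the last round, fewer than $3\mu$ chords remain. Divide them into at most three sets of size at most $\mu$. Apply the induction hypothesis to each set with the tree $Q$, and add the returned sets to $S$. This completes the construction and proves item~2.

\emph{Size.} There are at most $M/\mu\le r$ rounds, and the trees of one round contain at most $3M/k$ chords. The recursive calls receive disjoint sets of chords, so together they return at most $3(d-1)rM/k$ chords. This proves item~1.

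\emph{Congestion.} Each recursive call has congestion at most $8K/\gamma$. Let $f$ be an edge of $Q\cup S$, and consider the last round that uses it, if there is one. The one or two blocks containing the ends of $f$ were not full at the start of that round. Each earlier traversal of $f$ belongs to, or directly follows, a leg in one of these blocks, and a leg accounts for at most one traversal of $f$. So there were at most $2K$ earlier traversals.

Within the round, the trees $T'$ are disjoint, so only one call uses $f$. It contributes at most $2\cdot8K/\gamma$, allowing for a duplicate. The final calls contribute at most $3\cdot8K/\gamma$. The total is at most $2K+40K/\gamma\le4K$, which proves item~3.

\emph{Time.} Sorting costs $O(\gamma M)$. Building the trees of a round and their preorders costs $O(M)$. A leg in $T'$ is translated in time $O(\gamma)$ by following parent pointers between blocks. Hence the work outside recursive calls is $O((r+\gamma^d)M)$. The calls at each depth of the recursion have disjoint sets of chords, and the bound follows.
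\end{proof}

\subsection{A Low-Stretch Tree}

The next lemma is the construction of \cite{AKPW95}, stated so as to expose its clusters.

\begin{lemma}\label{lem:tree}
Let $G=(V,E,w)$ be connected with $1\le|E|\le m$. In time $O(|E|\log m)$ we can compute a spanning tree $T$, scales $\Delta_1,\Delta_2,\dots$ with $\Delta_{j+1}\ge2\Delta_j$, and a partition of $E$ into \emph{groups}, each with a level. Every group has an associated subtree of $T$, its \emph{cluster}, which we do not list explicitly. They satisfy the following.
\begin{enumerate}
\item The edges of a group of level $j$ have length at most $\Delta_j$ and have both ends in its cluster. The cluster has diameter at most $\Delta_j$.
\item Distinct groups of the same level have disjoint clusters.
\item $\sum_{e\in E}w_e\Delta_{j(e)}\le\Gamma|E|$, where $j(e)$ is the level of the group containing $e$.
\end{enumerate}
\end{lemma}
\begin{proof}
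Put $g=13r\log m$ and $\Delta_0=0$. We grow a forest $F$ on $V$, initially without edges, in phases $j=1,2,\dots$ until every edge is in a group.

In phase $j$, let $\lambda_j$ be the larger of $\Delta_{j-1}$ and the least length of an ungrouped edge. Set $\Delta_j=g\lambda_j$. An ungrouped edge is \emph{active} if its length is at most $\lambda_j$. Its \emph{age} $a$ is the number of earlier phases in which it was active, and its cost is $r^a$. Contract the trees of $F$, apply Lemma~\ref{lem:balls} with $\theta=2r$ to the graph formed by the active edges, and add the resulting trees to $F$. For each tree of the new $F$, the active edges with both ends in it form a group of level $j$, with that tree as its cluster. Empty groups are ignored.

Let $Z_j\ge1$ be the total cost in phase $j$, and $Z_0=0$. Let $m_j$ be the number of edges that first become active in phase $j$. At most a $1/(2r)$ fraction of the cost survives a phase, and it is then multiplied by $r$. So $Z_j\le Z_{j-1}/2+m_j$, which gives
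\[
Z_j\le|E|\qquad\text{and}\qquad\sum_jZ_j\le2|E|.
\]
In particular the process ends, and the final $F$ is a spanning tree $T$. Phase $j$ has at most $Z_j$ active edges, so sorting and union-find give the stated running time.

Inductively, the trees of $F$ have diameter at most $\Delta_{j-1}\le\lambda_j$ before phase $j$. Ball growing gives depth at most $\rho=1+2r\log m$. A path in a new tree therefore uses at most $2\rho$ active edges and $2\rho+1$ old trees. Its length is at most $(4\rho+1)\lambda_j\le\Delta_j$. This proves item~1, and item~2 is immediate.

An edge that first becomes active in phase $i$ has length at least $\lambda_i/g$. Indeed, either $\lambda_i$ is the least ungrouped length, or $\lambda_i=g\lambda_{i-1}$ and the edge is longer than $\lambda_{i-1}$. While the edge remains active, $\lambda_j$ grows by exactly a factor $g$ per phase. If $e$ joins a group at age $a_e$, it follows that $w_e\Delta_{j(e)}\le g^{a_e+2}$. The bounds on $Z_j$ give $a_e\le\log_rm$ and $\sum_er^{a_e}\le2|E|$. Hence
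\[
\sum_ew_e\Delta_{j(e)}\le g^2(13\log m)^{\log_rm}\sum_er^{a_e}\le\Gamma|E|.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:routing}}

\begin{proof}
Apply Lemma~\ref{lem:tree}. Split each edge $e$ of level $j$ into $\lceil w_e\Delta_j\rceil$ copies of equal weight. Since $w_e\Delta_j\ge1$, each copy has length between $\Delta_j$ and $2\Delta_j$, and the total number $M$ of copies is at most $\Gamma|E|$. Put
\[
d=1+\lfloor\log_rM\rfloor,\qquad \gamma=20+2\log M,\qquad k'=\lceil3drkM/|E|\rceil .
\]
Compute a preorder of $T$. For each group, apply Lemma~\ref{lem:chords} with parameters $k',d,\gamma$ to $T$ and the copies of the edges in that group. Let $S$ be the union of the returned sets, so that $|S|\le3drM/k'\le|E|/k$. Each route has at most $\Lambda=\gamma^d\le\Gamma$ legs, and the routes of one group have congestion at most $c=8k'r\Lambda\le k\Gamma$. The total time is $\Gamma|E|$.

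It remains to prove \eqref{eq:routing}. Consider a copy $e$ of level $j$. Each leg of $P_e$ joins two vertices of the cluster of its group, and so stays within that cluster. Give each edge $f$ of $H$ the padded length $\ell_j(f)=1/w_f+\Delta_j/n$. A leg of $P_e$ has fewer than $n$ edges, so its padded length is at most $2\Delta_j$. A chord of $P_e$ has padded length at most $3\Delta_j$. By Cauchy-Schwarz and $w_e\le1/\Delta_j$,
\[
w_e\var_{P_e}(\xx)^2
\le w_e\Big(\sum_{f\in P_e}\ell_j(f)\Big)\sum_{f\in P_e}\frac{(\nabla_f\xx)^2}{\ell_j(f)}
\le5\Lambda\sum_{f\in P_e}\min\Big\{w_f,\frac n{\Delta_j}\Big\}(\nabla_f\xx)^2 .
\]
Sum over all copies $e$. A chord $f\in S$ is used by only one group, so the coefficient of $(\nabla_f\xx)^2$ is at most $5\Lambda c\,w_f$. An edge $f\in T$ is used by at most one group per level, and only at levels with $\Delta_j\ge1/w_f$. Since the scales at least double, its coefficient is at most
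\[
5\Lambda c\,w_f\sum_{i\ge0}\min\{1,n2^{-i}\}\le5\Lambda c\,(\log n+3)\,w_f .
\]
Thus \eqref{eq:routing} holds with $\tau=5\Lambda c(\log n+3)\le k\Gamma$.
\end{proof}

\section{Shrinking an Eulerian Laplacian}\label{sec:shrink}

We now turn the routes into one step of the recursive solver.

\begin{lemma}[Shrinking]\label{lem:shrink}
Let $\vec G=(V,E,w)$ be strongly connected and Eulerian with $1\le|E|\le m$, and let $1\le k\le m$. In time $\Gamma|E|$, Algorithm~\ref{alg:shrink} computes a strongly connected Eulerian graph $\vec G'$ with at most $|E|/k$ edges. A solver for $\LL_{\vec G}$ can then be implemented with $k\Gamma$ calls to a solver for $\LL_{\vec G'}$ and $k\Gamma|E|$ additional time.
\end{lemma}

\begin{algorithm}[ht]
\caption{\textsc{Shrink}$(\vec G,k)$}\label{alg:shrink}
Ignoring directions, apply Lemma~\ref{lem:routing} with parameter $6k$ to obtain $H$, $\tau$ and the routes $P_e$\;
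Form $\vec R$ by replacing each copy $e=(u,v)$ with the walk $P_e$, directed from $u$ to $v$, with weight $w_e$ on every step\;
In $\LL_{\vec R}+2\tau\LL_H$, eliminate vertices with at most two neighbours as in Lemma~\ref{lem:eliminate}\;
\Return the graph $\vec G'$ of the remaining matrix\;
\end{algorithm}

\subsection{Replacing an Edge by a Walk}

\begin{lemma}\label{lem:walk}
Let $P=(v_0,\dots,v_t)$ be a directed walk and let $e=(v_0,v_t)$. Let $\LL_P$ and $\LL_e$ be their Laplacians, with unit weight on every step. Then for all $\xx,\yy$,
\[
|\xx^T(\LL_P-\LL_e)\yy|\le\var_P(\xx)\var_P(\yy).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:bilinear} and telescoping, $\xx^T(\LL_P-\LL_e)\yy=\sum_{i<t}(x_{v_i}-x_{v_{i+1}})(y_{v_i}-y_{v_0})$. Each factor $|y_{v_i}-y_{v_0}|$ is at most $\var_P(\yy)$.
\end{proof}

\begin{corollary}\label{cor:crude}
An Eulerian Laplacian $\NN$ on $n$ vertices satisfies $|\xx^T\NN\yy|\le2n\norm{\xx}_{\NN}\norm{\yy}_{\NN}$ for all $\xx,\yy$.
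\end{corollary}
\begin{proof}
The edge weights form a circulation, so $\NN=\sum_Pw_P\LL_P$ for some simple directed cycles $P$ and weights $w_P>0$. For a cycle, $\LL_e=\zero$ in Lemma~\ref{lem:walk}. Hence $|\xx^T\NN\yy|\le\sum_Pw_P\var_P(\xx)\var_P(\yy)$. A simple cycle has at most $n$ edges, so $\sum_Pw_P\var_P(\xx)^2\le2n\norm{\xx}_{\NN}^2$, and likewise for $\yy$. Now apply Cauchy-Schwarz.
\end{proof}

\subsection{Eliminating Vertices of Low Degree}

The \emph{support} of a Laplacian is the simple undirected graph that joins two vertices if there is an edge between them in either direction.

\begin{lemma}\label{lem:eliminate}
Let $\NN$ be an Eulerian Laplacian on $n\ge2$ vertices whose support has at most $n-1+s$ edges. In time $O((n+s)\log n)$ we can compute an Eulerian Laplacian $\NN'$ with at most $6s$ directed edges, such that one call to a $\frac1{4n}$-solver for $\NN'$ and $O(n)$ additional time give a solver for $\NN$.
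\end{lemma}
\begin{proof}
While more than one vertex remains and some vertex $v$ has at most two neighbours in the support, eliminate $v$. That is, delete its row and column, and subtract $N_{uv}N_{vu'}/N_{vv}$ from each remaining entry $N_{uu'}$. This changes $O(1)$ entries. It preserves zero row and column sums, nonpositive off-diagonal entries, and strong connectivity, so the matrix remains an Eulerian Laplacian. Storing the entries in search trees gives the time bound.

Each step removes one vertex from the support and reduces its number of edges by at least one. So if the final support has $n'$ vertices and $m'$ edges, then $m'\le n'-1+s$. Either $n'=1$ and $m'=0$, or all degrees are at least three and $n'\le2m'/3$. In both cases $m'\le3s$.

Let $F$ be the set of eliminated vertices and $C$ the set of remaining ones. The final matrix is the Schur complement $\NN'=\NN_{CC}-\NN_{CF}\NN_{FF}^{-1}\NN_{FC}$. Therefore
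\begin{equation}\label{eq:schur}
(\NN\zz)_F=\zero\quad\Longrightarrow\quad(\NN\zz)_C=\NN'\zz_C\ \text{ and }\ \norm{\zz}_{\NN}=\norm{\zz_C}_{\NN'} .
\end{equation}
Given $\bb=\NN\xx^*$, forward substitution computes $\bb_C-\NN_{CF}\NN_{FF}^{-1}\bb_F=\NN'\xx^*_C$. The $\frac1{4n}$-solver returns some $\xx_C$, and back substitution extends it to $\xx$ with $(\NN\xx)_F=\bb_F$. Both substitutions take time $O(n)$. By \eqref{eq:schur},
\[
\norm{\xx-\xx^*}_{\NN}=\norm{\xx_C-\xx^*_C}_{\NN'}\le\tfrac1{4n}\norm{\xx^*_C}_{\NN'} .
\]
Finally, let $\yy$ be the extension of $\xx^*_C$ with $(\NN\yy)_F=\zero$. By Corollary~\ref{cor:crude},
\[
\norm{\yy}_{\NN}^2=(\xx^*)^T\NN\yy\le2n\norm{\xx^*}_{\NN}\norm{\yy}_{\NN}.
\]
So $\norm{\xx^*_C}_{\NN'}=\norm{\yy}_{\NN}\le2n\norm{\xx^*}_{\NN}$, and the relative error of $\xx$ is at most $1/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:shrink}}

\begin{proof}
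Replacing an edge by a walk does not change the difference between the out- and in-degree of any vertex. So $\vec R$ is Eulerian. Since $H$ is connected and spanning, the matrices
\[
\LL_0=\LL_{\vec G},\qquad\LL_1=\LL_{\vec G}+2\tau\LL_H,\qquad\LL_2=\LL_{\vec R}+2\tau\LL_H
\]
are Eulerian Laplacians. The support of $\LL_2$ has at most $n-1+|E|/(6k)$ edges. By Lemma~\ref{lem:eliminate}, $\vec G'$ has at most $|E|/k$ edges.

To compute $\vec R$, add up the weights on the chords directly. For a leg from $u$ to $v$ carrying weight $w$, place $+w$ at $u$ and $-w$ at the lowest common ancestor of $u$ and $v$ in $T$. The total weight crossing a tree edge upwards is then the sum of these numbers below it. Downward weights are found in the same way, with $v$ in place of $u$. There are at most $\Gamma|E|$ legs, so the whole construction takes time $\Gamma|E|$.

We next compare the three matrices. Lemma~\ref{lem:walk}, Cauchy-Schwarz and \eqref{eq:routing} give
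\begin{equation}\label{eq:reroute}
|\xx^T(\LL_2-\LL_1)\yy|\le\sum_{\text{copies }e}w_e\var_{P_e}(\xx)\var_{P_e}(\yy)\le\tau\norm{\xx}_H\norm{\yy}_H .
\end{equation}
Each of $T$ and $S$ contributes at most $\sum_{e\in E}w_e(\nabla_e\xx)^2=2\norm{\xx}_{\LL_0}^2$ to $\norm{\xx}_H^2$. Also $\nabla_e\xx\le\var_{P_e}(\xx)$ for every copy $e$. Hence, by \eqref{eq:routing},
\begin{equation}\label{eq:compare}
\tfrac14\norm{\xx}_H^2\le\norm{\xx}_{\LL_0}^2\le\tfrac\tau2\norm{\xx}_H^2 .
\end{equation}
By \eqref{eq:reroute}, \eqref{eq:compare} and $\xx^T\LL_{\vec R}\xx\ge0$, each $\norm{\xx}_{\LL_i}^2$ lies between $\frac14\norm{\xx}_H^2$ and $4\tau\norm{\xx}_H^2$. We may therefore apply Lemma~\ref{lem:richardson} twice with $q=4\tau$.
\begin{enumerate}
\item For $(\MM,\NN)=(\LL_0,\LL_1)$, the difference is the symmetric matrix $2\tau\LL_H$. So $|\xx^T(\NN-\MM)\yy|\le2\tau\norm{\xx}_H\norm{\yy}_H$. By \eqref{eq:compare}, we can take $\beta=2\tau+\frac14$ and $\alpha=1/(8\tau+1)$.
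\item For $(\MM,\NN)=(\LL_1,\LL_2)$, we can take $\beta=2\tau$ and $\alpha=\frac12$ by \eqref{eq:reroute}.
\end{enumerate}
By Lemma~\ref{lem:eliminate} and refinement, a solver for $\LL_2$ needs $O(\log n)$ calls to a solver for $\LL_{\vec G'}$. Since $k\le m$, we have $\log\tau=O(\log m)$. Altogether, a solver for $\LL_0$ needs $O(\tau\log^5m)\le k\Gamma$ such calls. It also needs at most $k\Gamma$ matrix-vector products, substitutions and vector additions, each costing $O(|E|)$.
\end{proof}

\section{A Deterministic Recursive Solver}

\begin{proof}[Proof of Theorem~\ref{thm:eulerian}]
Define $k$ by $\log k=\lfloor(\log m)^{3/4}(\log\log m)^{1/4}\rfloor$, so that $2\le k\le m$. Let $\vec G_0$ be the input graph. Compute $\vec G_{i+1}=\textsc{Shrink}(\vec G_i,k)$ until a graph $\vec G_h$ without edges is reached. The graph $\vec G_i$ has at most $m/k^i$ edges. Thus $h\le1+\log_km$, and the chain is built once, in time $\Gamma m$.

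The graph $\vec G_h$ is a single vertex, for which returning $\zero$ is a solver. Lemma~\ref{lem:shrink} now gives a solver for each $\LL_{\vec G_i}$. Its running time $t_i$ satisfies
\[
t_i\le k\Gamma\,(m/k^i+t_{i+1})\quad(i<h),\qquad t_h=O(1),
\]
with one fixed value of $\Gamma$. Using $k^h\le km$, we obtain
\[
t_0=O(h\,km\,\Gamma^h)=m\cdot2^{O\left(\log k+\frac{\log m}{\log k}\sqrt{\log m\log\log m}\right)}=m\cdot2^{O((\log m)^{3/4}(\log\log m)^{1/4})}.
\]
Refinement turns the solver for $\LL_{\vec G_0}$ into an $\epsilon$-solver with $\lceil\log(1/\epsilon)\rceil\le\log(2/\epsilon)$ calls.
\end{proof}

\begin{thebibliography}{AKPW95}
\small

\bibitem[AJSS19]{AJSS19}
A.~Ahmadinejad, A.~Jambulapati, A.~Saberi, and A.~Sidford.
Perron-Frobenius theory in nearly linear time: Positive eigenvectors, M-matrices, graph kernels, and other applications.
In \emph{SODA}, 2019. arXiv:1810.02348.

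\bibitem[AKPW95]{AKPW95}
N.~Alon, R.~M. Karp, D.~Peleg, and D.~West.
A graph-theoretic game and its application to the $k$-server problem.
\emph{SIAM J. Comput.}, 24(1):78--100, 1995.

\bibitem[Awe85]{Awe85}
B.~Awerbuch.
Complexity of network synchronization.
\emph{J. ACM}, 32(4):804--823, 1985.

\bibitem[BH03]{BH03}
E.~G. Boman and B.~Hendrickson.
Support theory for preconditioning.
\emph{SIAM J. Matrix Anal. Appl.}, 25(3):694--717, 2003.

\bibitem[CGL+20]{CGL20}
J.~Chuzhoy, Y.~Gao, J.~Li, D.~Nanongkai, R.~Peng, and T.~Saranurak.
A deterministic algorithm for balanced cut with applications to dynamic connectivity, flows, and beyond.
In \emph{FOCS}, 2020.

\bibitem[CGP+18]{CGP18}
T.~Chu, Y.~Gao, R.~Peng, S.~Sachdeva, S.~Sawlani, and J.~Wang.
Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions.
In \emph{FOCS}, 2018. arXiv:1805.12051.

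\bibitem[CKK+18]{CKK18}
M.~B. Cohen, J.~Kelner, R.~Kyng, J.~Peebles, R.~Peng, A.~B. Rao, and A.~Sidford.
Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations.
In \emph{FOCS}, 2018. arXiv:1811.10722.

\bibitem[CKL+22]{CKL22}
L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg, and S.~Sachdeva.
Maximum flow and minimum-cost flow in almost-linear time.
In \emph{FOCS}, 2022.

\bibitem[CKL+24]{CKL24}
L.~Chen, R.~Kyng, Y.~P. Liu, S.~Meierhans, and M.~Probst Gutenberg.
Almost-linear time algorithms for incremental graphs: Cycle detection, SCCs, $s$-$t$ shortest path, and minimum-cost flow.
In \emph{STOC}, 2024. arXiv:2311.18295.

\bibitem[CKP+16]{CKP16}
M.~B. Cohen, J.~Kelner, J.~Peebles, R.~Peng, A.~Sidford, and A.~Vladu.
Faster algorithms for computing the stationary distribution, simulating random walks, and more.
In \emph{FOCS}, 2016. arXiv:1608.03270.

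\bibitem[CKP+17]{CKP17}
M.~B. Cohen, J.~Kelner, J.~Peebles, R.~Peng, A.~B. Rao, A.~Sidford, and A.~Vladu.
Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs.
In \emph{STOC}, 2017. arXiv:1611.00755.

\bibitem[JSS+25]{JSS25}
A.~Jambulapati, S.~Sachdeva, A.~Sidford, K.~Tian, and Y.~Zhao.
Eulerian graph sparsification by effective resistance decomposition.
In \emph{SODA}, 2025. arXiv:2408.10172.

\bibitem[KMP22]{KMP22}
R.~Kyng, S.~Meierhans, and M.~Probst Gutenberg.
Derandomizing directed random walks in almost-linear time.
In \emph{FOCS}, 2022. arXiv:2208.10959.

\bibitem[KMZ24]{KMZ24}
R.~Kyng, S.~Meierhans, and G.~Z\"ocklein.
A simple dynamic spanner via APSP.
arXiv:2408.11368, 2024.

\bibitem[KS16]{KS16}
R.~Kyng and S.~Sachdeva.
Approximate Gaussian elimination for Laplacians: Fast, sparse, and simple.
In \emph{FOCS}, 2016.

\bibitem[LSY19]{LSY19}
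Y.~P. Liu, S.~Sachdeva, and Z.~Yu.
Short cycles via low-diameter decompositions.
In \emph{SODA}, 2019. arXiv:1810.05143.

\bibitem[LV26]{LV26}
J.~Li and T.~Vaughn.
Deterministic spectral sparsification in almost-linear time for dense graphs.
arXiv:2608.13910, 2026.

\bibitem[PS22]{PS22}
R.~Peng and Z.~Song.
Sparsified block elimination for directed Laplacians.
In \emph{STOC}, 2022. arXiv:2111.10257.

\bibitem[PSZZ26]{PSZZ26}
R.~Peng, S.~Sachdeva, P.~Zhang, and Y.~Zhao.
Nested effective resistance partitions and Eulerian sparsification.
arXiv:2612.03239, 2026.

\bibitem[PY19]{PY19}
M.~Parter and E.~Yogev.
Low congestion cycle covers and their applications.
In \emph{SODA}, 2019. arXiv:1812.04492.

\bibitem[ST03]{ST03}
D.~A. Spielman and S.-H. Teng.
Solving sparse, symmetric, diagonally-dominant linear systems in time $O(m^{1.31})$.
In \emph{FOCS}, 2003.

\bibitem[ST04]{ST04}
D.~A. Spielman and S.-H. Teng.
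Nearly-linear time algorithms for graph partitioning, graph sparsification, and solving linear systems.
In \emph{STOC}, 2004.

\bibitem[Vai91]{Vai91}
P.~M. Vaidya.
Solving linear equations with symmetric diagonally dominant matrices by constructing good preconditioners.
Unpublished manuscript, 1991.

\end{thebibliography}

\appendix

\section{Reduction to the Eulerian Setting}\label{sec:reduction}

This appendix derives Theorem~\ref{thm:directed} from Theorem~\ref{thm:eulerian}, a step for which \cite{KMP22} cites earlier work. Reducing to Eulerian systems by diagonal scaling is due to \cite{CKP16}. We find the scaling by repeatedly halving a diagonal shift, following \cite{AJSS19}.

Since the input has no isolated vertices, $n\le2m$. The case $\LL=\zero$ is trivial. Otherwise, scale the system so that the largest diagonal entry of $\LL$ is $1$. Then $\norm{\LL^+}_2\le\kappa$, we have $\norm{\LL\xx}_1\le2\norm{\xx}_1$ for all $\xx$, and $\II-\LL$ is column-stochastic. For $\sigma>0$ let $\MM_\sigma=\LL+\sigma\II$. The matrix
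\begin{equation}\label{eq:resolvent}
\sigma\MM_\sigma^{-1}=\frac\sigma{1+\sigma}\sum_{t\ge0}\Big(\frac{\II-\LL}{1+\sigma}\Big)^t
\end{equation}
is also column-stochastic. In particular, $\sigma\norm{\xx}_1\le\norm{\MM_\sigma\xx}_1$ for all $\xx$.

\begin{lemma}\label{lem:shift}
Given $\alpha,\eta\in(0,1)$ and a vector $\cc$, we can compute $\xx$ with $\norm{\MM_\alpha\xx-\cc}_1\le\eta\norm{\cc}_1$ in time $m^{1+o(1)}\log(2/\alpha)\log(2/(\alpha\eta))$.
\end{lemma}
\begin{proof}
Call $\pp$ \emph{good} for $\sigma$ if $\norm{\MM_\sigma\pp-\one}_\infty\le\frac12$. Suppose that we have a good vector for some $\sigma\ge\alpha$. We show how to solve systems in $\MM_{\sigma/2}$.

By \eqref{eq:resolvent}, $\pp$ is positive and $\norm{\pp}_1\le3n/(2\sigma)$. The matrix $\NN=\MM_\sigma\diag(\pp)$ has nonpositive off-diagonal entries, row sums at least $\frac12$, and positive column sums. Also $\norm{\NN}_2\le(2+\sigma)\norm{\pp}_1=O(n/\alpha)$. Hence
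\[
\widehat{\NN}=\begin{pmatrix}\NN&-\NN\one\\-\one^T\NN&\one^T\NN\one\end{pmatrix}
\]
is an Eulerian Laplacian with at most $m+2n$ edges. The edges leaving the new vertex have weight at least $\frac12$, so
\[
\tfrac14\norm{\zz}_2^2\le\norm{(\zz,0)}_{\widehat{\NN}}^2=\zz^T\NN\zz\le\norm{\NN}_2\norm{\zz}_2^2 .
\]
The vector $\zz^*=\NN^{-1}\cc$ thus has $\norm{\zz^*}_2\le4\norm{\cc}_2$, and $\widehat{\NN}(\zz^*,0)=(\cc,-\one^T\cc)$. Solve this Eulerian system to accuracy $\delta$ by Theorem~\ref{thm:eulerian}, and subtract a constant vector so that the answer has the form $(\zz,0)$. Then
\[
\norm{\NN\zz-\cc}_1\le8\delta\sqrt n\,\norm{\NN}_2^{3/2}\norm{\cc}_1 .
\]
For a suitable $\delta=(\alpha/n)^{O(1)}$, the vector $\xx=\diag(\pp)\zz$ therefore satisfies $\norm{\MM_\sigma\xx-\cc}_1\le\frac18\norm{\cc}_1$. It follows that $\sigma\norm{\xx}_1\le\frac98\norm{\cc}_1$ and
\[
\norm{\MM_{\sigma/2}\xx-\cc}_1\le\big(\tfrac18+\tfrac9{16}\big)\norm{\cc}_1=\tfrac{11}{16}\norm{\cc}_1 .
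\]
Repeating on the residual solves a system in $\MM_{\sigma/2}$ to relative residual $\eta$ with $O(\log(2/\eta))$ Eulerian solves. With right-hand side $\one$ and relative residual $1/(2n)$, this produces a good vector for $\sigma/2$.

Start at the value $\sigma=2^t\alpha$ in $[2n,4n)$. There $\one/\sigma$ is good, because $\norm{\LL\one}_\infty\le n$. Halve $\sigma$ until a good vector for $2\alpha$ is known, and then solve the given system. This takes $O(\log(n/\alpha)\log n+\log(2/\eta))$ Eulerian solves, each in time $m^{1+o(1)}\log(2/\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:directed}]
Let $\alpha=\epsilon/(30n\kappa)$ and $\xx^*=\LL^+\bb$. Let $\PPi=\II-\LL^+\LL$ be the orthogonal projection onto $\ker(\LL)$. Use Lemma~\ref{lem:shift} to find $\xx$ with $\norm{\MM_\alpha\xx-\bb}_1\le\alpha\norm{\bb}_1\le2\alpha\norm{\xx^*}_1$. Since $\MM_\alpha(\xx-\xx^*)=(\MM_\alpha\xx-\bb)-\alpha\xx^*$, we get $\norm{\xx}_1\le4\norm{\xx^*}_1$, and hence $\norm{\LL\xx-\bb}_1\le6\alpha\norm{\xx^*}_1$. Therefore
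\begin{equation}\label{eq:project}
\norm{(\II-\PPi)\xx-\xx^*}_2=\norm{\LL^+(\LL\xx-\bb)}_2\le6\alpha\kappa\sqrt n\,\norm{\xx^*}_2 .
\end{equation}

It remains to approximate $\PPi$. Call a strongly connected component \emph{closed} if no edge leaves it. These components can be found in linear time. Each closed component $C$ supports a unique stationary distribution $\ppi_C$ of the Markov chain $\II-\LL$, and these vectors form a basis of $\ker(\LL)$. They are orthogonal because their supports are disjoint.

Choose a vertex $v_C$ in each closed component, with standard basis vector $\ee_{v_C}$, and let $\qq_C=\alpha\MM_\alpha^{-1}\ee_{v_C}$. By \eqref{eq:resolvent}, $\qq_C$ is a probability vector supported on $C$. So $\PPi\qq_C$ is a multiple of $\ppi_C$. Moreover $\LL\qq_C=\alpha(\ee_{v_C}-\qq_C)$, which gives
\[
\norm{\qq_C-\PPi\qq_C}_2=\norm{\LL^+\LL\qq_C}_2\le2\alpha\kappa .
\]
One application of Lemma~\ref{lem:shift}, with $\cc=\alpha\sum_C\ee_{v_C}$ and $\eta=\alpha/n$, approximates $\sum_C\qq_C$ to within $\alpha$ in the $\ell_1$ norm. Let $\widetilde{\qq}_C$ be the result with all entries outside $C$ set to zero. It is within Euclidean distance $3\alpha\kappa$ of the line through $\ppi_C$, and $\norm{\widetilde{\qq}_C}_2\ge1/(2\sqrt n)$. So the sine of its angle with that line is at most $6\alpha\kappa\sqrt n$.

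Let $\widetilde{\PPi}$ be the orthogonal projection onto the span of the vectors $\widetilde{\qq}_C$. Since the components are disjoint, $\widetilde{\PPi}$ can be applied in time $O(n)$, and $\|\widetilde{\PPi}-\PPi\|_2\le6\alpha\kappa\sqrt n$. We output $(\II-\widetilde{\PPi})\xx$. By \eqref{eq:project} and $\norm{\xx}_2\le4\sqrt n\norm{\xx^*}_2$, its distance from $\xx^*$ is at most $30\alpha\kappa n\norm{\xx^*}_2=\epsilon\norm{\xx^*}_2$. The two applications of Lemma~\ref{lem:shift} take time $m^{1+o(1)}\log^2(2\kappa/\epsilon)$.
\end{proof}

\end{document}
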